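# Optimal Rates for Deterministic Perturbations of Given Cycle Length in Stochastic Gradient Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Random Direction Kiefer–Wolfowitz (RDKW) algorithm perturbs all $p$ parameters of an objective at once. With random perturbations, its cost is governed by the total curvature $T$ of the objective. The cost of coordinatewise finite differences is governed by $pL$, where $L$ is the largest curvature, and this can be $p$ times larger. Deterministic perturbations have been designed to have short cycles. We determine how much of the saving they can retain. For cycle lengths $P$ between order $pT/L$ and $p^2$, the optimal cost is of order $p^2T/P$ on convex objectives and $p^{3/2}\sqrt{LT/P}$ on general ones. Our bounds match up to absolute constants, except for logarithmic factors near the end of the range. Thus the shortest cycles give no worst-case saving, while one fixed cycle of length $O(p^2)$ attains the random guarantee on all convex objectives, up to a factor $\log^2p$. Without convexity, no predetermined sequence does better than $\sqrt{pLT}$, even if it is aperiodic. The upper bounds use a clipped gradient estimate and allow noisy measurements.

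## I. Introduction

In stochastic optimization, one minimizes a function $J:\mathbb R^p\to\mathbb R$ that is observed only through noisy simulations. The finite difference algorithm (FDSA) of [2] spends $2p$ simulations on each update. The RDKW algorithm [3] and simultaneous perturbation stochastic approximation (SPSA) [4] spend two, taken along a random direction. This saves simulations only if the number of updates does not grow by a factor $p$.

Curvature decides whether it does. Suppose that the Hessian of $J$ is bounded by a matrix of norm at most $L$ and trace at most $T$, and let $\Delta$ bound the initial optimality gap. Without noise, FDSA reaches gradient norm $\varepsilon$ in $O(pL\Delta/\varepsilon^2)$ simulations. Random perturbations need only $O(T\Delta/\varepsilon^2)$; see [8], [9], [10] for bounds of this kind. We call the coefficient of $\Delta/\varepsilon^2$ the *cost*. When $T$ is comparable to $L$, random perturbations reduce the cost by a factor of order $p$.

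In [5], random perturbations were replaced by deterministic cycles based on lexicographic ordering and Hadamard matrices. In [1], Chandramouli, Prabuchandran, Reddy and Bhatnagar characterized the cycles that cancel the bias of RDKW. They constructed one of the least possible length, $p+1$, and proved convergence. They left open how the rates of deterministic and random perturbations compare. In [6] and [7], rates were obtained for algorithms that hold the parameter fixed throughout a cycle. Such algorithms again spend at least order $p$ simulations per update.

In [11], cyclic coordinate descent was shown to be up to order $p^2$ times slower than its randomized version, and the authors asked whether determinism itself forces such a gap. The closest work to ours is [10], which uses a one-sided version of our curvature condition. For $T\Delta/\varepsilon^2\le p$, it shows that the deterministic query complexity is $p\min\{L\Delta/\varepsilon^2,\sqrt{T\Delta}/\varepsilon\}$, up to a logarithmic factor. Its algorithm learns and stores a search subspace. We consider higher accuracy, and perturbations that are fixed in advance and reused.

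Our contributions are as follows.

- We give a new condition on perturbation sequences, which allows the gradient to change substantially within a cycle. We show that it can be met within the class of [1].
- For cycle length $P\le p^2$, we obtain cost $O(p^2T/P+T\log^2p)$ on convex objectives. We prove that every such cycle has cost $\Omega(\min\{pL,\,p^2T/P\})$ on some quadratic, whatever the step-sizes.
- We prove matching bounds without convexity. If $T/L\le p/\log^2p$, the optimal cost over all predetermined sequences is $\Theta(\sqrt{pLT})$. This is the geometric mean of the FDSA and random guarantees.

Throughout, $p\ge100$ and $L\le T\le pL$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The symbols $\lesssim$, $\asymp$, $O$, $\Omega$ and $\Theta$ hide only absolute constants.

## II. Conditions on the Perturbation Sequence

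Starting from $\theta_0=0$, the two-simulation RDKW algorithm observes $y_n^\pm=J(\theta_n\pm\delta_nd_n)+M_{n+1}^\pm$, where $M^\pm_{n+1}$ is noise, and sets

$$q_n=\frac{y_n^+-y_n^-}{2\delta_n},\qquad \theta_{n+1}=\theta_n-s_nd_n. \tag{1}$$

The classical step is $s_n=a_nq_n$ with $a_n>0$. In the spirit of [12], we measure accuracy by the gradient at a uniformly chosen iterate:

$$\mathcal G_N=\frac1N\sum_{n<N}\mathbb E\|\nabla J(\theta_n)\|.$$

The class of [1] consists of the sequences of period $P$ with the following properties.

**P1.** $\sum_{n<P}d_nd_n^\top=PI$.

**P2.** $\sum_{n<P}d_n=0$.

Property **P1** ensures that the numbers $d_n^\top g$ detect a fixed gradient $g$. A fast algorithm changes the gradient many times per cycle, so its perturbations must detect a moving gradient. They cannot detect every sequence $(g_t)$, since $g_t$ may be orthogonal to $d_t$ for all $t$. We therefore allow an error that measures the variation of the sequence.

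Let $b=2^{j_0}$ and $Q=kb$, where $k\in\{1,\dots,p\}$. For $1\le j\le j_0$, divide $\{0,\dots,Q-1\}$ into consecutive *level-$j$ blocks* of length $2^j$. Write $B^-$ and $B^+$ for the left and right halves of a block $B$.

For a sequence $g=(g_0,\dots,g_{Q-1})$ in $\mathbb R^p$, let $\bar g_B$ be its average on $B$. Let $Z_j(g)$ be the matrix with one column $\frac12(\bar g_{B^+}-\bar g_{B^-})$ for each level-$j$ block. These are the Haar coefficients of $g$. Define

$$w_j=\sqrt{2^jp+Q},\qquad V(g)=\sum_{j=1}^{j_0}w_j\|Z_j(g)\|_*.$$

With $C_0=400$, our condition on $d_0,\dots,d_{Q-1}$ is the following.

**P3.** We have $\|d_t\|^2\le2p$ and $\sum_{t<Q}d_td_t^\top\preceq2QI$. Moreover, every sequence $g$ satisfies

$$\frac15\sum_{t<Q}\|g_t\|-C_0V(g)\le\sum_{t<Q}|d_t^\top g_t|\le2\sum_{t<Q}\|g_t\|+C_0V(g). \tag{2}$$

*Remark 1.* Since (2) holds for all $g$, it applies to the gradients of an objective chosen with full knowledge of the perturbations. The nuclear norm is used because a bound on total curvature controls the nuclear norm of a matrix of gradient increments.

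## III. Construction of the Perturbations

### A. The perturbation sequence

Let $b$ be the smallest power of two that is at least $C_1p$, where $C_1$ is an absolute constant fixed in Lemma 1. Choose $k\in\{1,\dots,p\}$ and put $Q=kb$. Draw $r_0,\dots,r_{Q-1}$ independently and uniformly from $\{-1,1\}^p$. Set

$$\Sigma=\frac1Q\sum_{t<Q}r_tr_t^\top,\qquad d_t=\Sigma^{-1/2}r_t\quad(t<Q),\qquad d_{n+Q}=-d_n. \tag{3}$$

Whenever $\Sigma$ is invertible, this sequence satisfies **P1** and **P2** with $P=2Q\asymp kp$. Lemma 1 shows that most draws also satisfy **P3**. We fix one such draw. The resulting deterministic sequence depends only on $p$ and $k$.

### B. Gradient estimation

Against a fixed sequence, the curvature along a single $d_n$ can be of order $pL$, although its average over a cycle is at most $T$. To avoid overshooting at such steps, we clip the difference quotient. Write $[x]_\gamma=\max\{-\gamma,\min\{x,\gamma\}\}$.

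> **Algorithm 1: Clipped RDKW with a deterministic cycle**
>
> **Input:** a sequence satisfying **P3** and $d_{n+Q}=-d_n$; constants $a,\gamma,\delta>0$; a multiple $N$ of $Q$.
>
> **For** $n=0,\dots,N-1$: compute $q_n$ from (1) with $\delta_n=\delta$, and set $\theta_{n+1}=\theta_n-a[q_n]_\gamma d_n$.
>
> **Output:** the iterates $\theta_0,\dots,\theta_{N-1}$.

## IV. Convergence Analysis

We first verify **P3**, then bound the cost of Algorithm 1, and finally prove the lower bounds.

### A. Validity of the construction

The following proof uses the standard symmetrization and contraction argument for $\ell_1$ embeddings (see, e.g., [15]), with a norm adapted to our problem.

**Lemma 1.** *If $C_1$ is a sufficiently large absolute constant, then with probability at least $4/5$, the matrix $\Sigma$ is invertible and both $(r_t)$ and $(d_t)$ satisfy* **P3**.

*Proof.* Define a norm on sequences by

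$$\nu(g)=\sqrt{pb}\sum_{B\text{ of level }j_0}\|\bar g_B\|+V(g),$$

and let

$$\Phi=\sup_{\nu(g)\le1}\Big|\sum_t\big(|r_t^\top g_t|-\mathbb E|r_t^\top g_t|\big)\Big|.$$

Let $\epsilon_t$ be independent uniform signs. Symmetrization [13, Lemma 6.3] and the contraction principle for $x\mapsto|x|$ [13, Theorem 4.12] give

$$\mathbb E\Phi\le2\,\mathbb E\sup_{\nu(g)\le1}\Big|\sum_t\epsilon_t|r_t^\top g_t|\Big|\le4\,\mathbb E\sup_{\nu(g)\le1}\Big|\sum_tr_t^\top g_t\Big|. \tag{4}$$

Here we also used that $(\epsilon_tr_t)$ has the same law as $(r_t)$.

Put $r_B=\sum_{t\in B}r_t$, and let $\Xi_j$ have columns $r_{B^+}-r_{B^-}$ over the level-$j$ blocks. The Haar expansion of $g$ yields

$$\sum_tr_t^\top g_t=\sum_{B\text{ of level }j_0}r_B^\top\bar g_B+\sum_j\operatorname{tr}\big(\Xi_j^\top Z_j(g)\big).$$

Hence the last supremum in (4) is at most

$$\Psi=\max\Big\{\max_{B\text{ of level }j_0}\frac{\|r_B\|}{\sqrt{pb}},\ \max_j\frac{\|\Xi_j\|}{w_j}\Big\}.$$

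For unit vectors $x,y$, the variable $x^\top\Xi_jy$ is a weighted sum of independent signs whose squared weights sum to $2^j$. The unit sphere of $\mathbb R^n$ has a $1/4$-net of size at most $9^n$. A matrix norm is at most twice the maximum of its bilinear form over two such nets [14, Sections 4.2 and 4.4].

Put $n_j=p+Q/2^j=w_j^2/2^j$. For $z\ge3$, Hoeffding's inequality gives

$$\Pr(\|\Xi_j\|>2zw_j)\le9^{n_j}e^{-z^2n_j/2}\le e^{-z^2n_j/4}.$$

Similarly, $\Pr(\|r_B\|>2z\sqrt{pb})\le e^{-z^2p/4}$ for each of the $k\le p$ blocks of level $j_0$. The $n_j$ are distinct integers larger than $p$. Therefore

$$\Pr(\Psi>2z)\le(p+1)e^{-z^2p/4}\le e^{-z^2}\qquad(z\ge3).$$

It follows that $\mathbb E\Psi\le7$ and $\mathbb E\Phi\le28$. Thus $\Phi\le280$ with probability at least $9/10$.

The covariance bound for independent isotropic subgaussian vectors [14, Theorem 4.6.1] gives $\|\Sigma-I\|\le1/2$ with probability at least $9/10$, once $Q/p$ exceeds an absolute constant. Choose $C_1$ larger than that constant and than $4\cdot10^6$. Suppose that both events occur. The first two requirements of **P3** are then immediate.

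To prove (2), put $g'_t=\Sigma^{-1/2}g_t$, so that $d_t^\top g_t=r_t^\top g'_t$. Since $\mathbb E(r_t^\top x)^4\le3\|x\|^4$, Hölder's inequality gives $\|x\|/\sqrt3\le\mathbb E|r_t^\top x|\le\|x\|$ for each fixed $x$. Also,

$$\frac{\|g_t\|}{\sqrt2}\le\|g_t'\|\le\sqrt2\|g_t\|,\qquad 280\,\nu(g')\le400\,\nu(g)\le\frac15\sum_t\|g_t\|+C_0V(g).$$

Apply the uniform bound $\Phi\le280$ to $g'$. Since $1/\sqrt6-1/5\ge1/5$ and $\sqrt2+1/5\le2$, this proves (2). Taking $g'=g$ proves the claim for $(r_t)$. ∎

### B. Upper bounds

We make the following assumptions.

**A1.** The function $J$ is $C^2$. There is a matrix $H\succeq0$ with $\|H\|\le L$ and $\operatorname{tr}H\le T$ such that $-H\preceq\nabla^2J(\theta)\preceq H$ for all $\theta$.

**A2.** $J(\theta_0)-\inf J\le\Delta$.

**A3.** Conditionally on the past, $\xi_n=(M^+_{n+1}-M^-_{n+1})/(2\delta)$ is symmetric, and $|\xi_n|\le\sigma$ with probability at least $1/2$.

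*Remark 2.* The algorithm does not know $H$. Assumption **A3** holds with $\sigma=\sigma_0/\delta$ if the two measurement errors are conditionally i.i.d. with variance at most $\sigma_0^2$. Without noise, $\sigma=0$.

Define

$$\Gamma=\begin{cases}\dfrac{pT}{k}+T\log^2p&\text{for convex }J,\\[3mm] p\sqrt{\dfrac{LT}{k}}+\dfrac{pT}{k}+T\log p&\text{for general }J.\end{cases} \tag{5}$$

The next lemma is the main step. It shows that the gradient cannot hide from the perturbations along any path with bounded steps.

**Lemma 2.** *Assume* **P3** *and* **A1**. *From any starting point, let $\theta_{t+1}=\theta_t-s_td_t$ with arbitrary $|s_t|\le\eta$. Put $g_t=\nabla J(\theta_t)$ and $G=\sum_{t<Q}\|g_t\|$. Then, for an absolute constant $C_2$,*

$$\sum_{t<Q}|d_t^\top g_t|\ge\frac G{10}-C_2\eta Q\Gamma .$$

*Proof.* Adding $(T/p)I$ to $H$ at most doubles $L$ and $T$, so we may assume that $H$ is invertible. By the left side of (2), it suffices to show that $C_0V(g)\le G/10+C_2\eta Q\Gamma$. We will do this using the right side of (2) and the inequality

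$$\|F\|_*\le\|H^{1/2}\|_F\|H^{-1/2}F\|_F\le\sqrt T\,\|H^{-1/2}F\|_F, \tag{6}$$

which holds for every matrix $F$ with $p$ rows.

Fix a level $j$, put $\tau=2^j$, and fix an offset $u\in\{0,\dots,\tau/2-1\}$. For each level-$j$ block $B$, with first index $t_B$, set

$$x_B=\theta_{t_B+u+\tau/2}-\theta_{t_B+u},\qquad z_B=g_{t_B+u+\tau/2}-g_{t_B+u}.$$

Define

$$Y_u^2=\sum_Bz_B^\top H^{-1}z_B,\qquad U_u^2=\sum_Bx_B^\top Hx_B.$$

The matrix $Z_j(g)$ is half the average over $u$ of the matrices with columns $z_B$. By (6),

$$\|Z_j(g)\|_*\le\sqrt T\,\operatorname{avg}_uY_u. \tag{7}$$

Let $F$ be any matrix with columns $f_B$. Consider the sequence equal to $\pm f_B$ on $B^\pm$. Its level-$j$ Haar matrix is $F$, and its other Haar matrices vanish. Each $x_B$ is a sum of steps taken within $B$. Thus (2) gives

$$\sum_Bf_B^\top x_B\le\eta\sum_B\sum_{t\in B}|d_t^\top f_B|\le\eta\Big(2\tau\sum_B\|f_B\|+C_0w_j\|F\|_*\Big). \tag{8}$$

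Integrating the Hessian along a segment shows that

$$H^{-1/2}z_B=K_BH^{1/2}x_B,\qquad -I\preceq K_B\preceq I, \tag{9}$$

with $K_B\succeq0$ if $J$ is convex. Finally, $b\asymp p$ and $Q\asymp kp\le p^2$ imply

$$\sum_jw_j\lesssim p+\sqrt Q\log p,\qquad\sum_jw_j^2\lesssim p^2+Q\log p,\qquad\sum_j2^{j/2}w_j\lesssim p^{3/2}. \tag{10}$$

*General objectives.* Take $f_B=Hx_B$ in (8). There are $Q/\tau$ blocks, so $\sum_B\|f_B\|\le\sqrt{QL/\tau}\,U_u$. By (6), $\|F\|_*\le\sqrt T\,U_u$. The left side of (8) is $U_u^2$. Together with (9), this gives

$$Y_u\le U_u\le\eta\big(2\sqrt{\tau QL}+C_0w_j\sqrt T\big).$$

By (7) and (10),

$$V(g)\lesssim\eta p^{3/2}\sqrt{QLT}+\eta T(p^2+Q\log p)\lesssim\eta Q\Gamma.$$

*Convex objectives.* Now $K_B^2\preceq K_B$, so $Y_u^2\le\sum_Bz_B^\top x_B$. Take $f_B=z_B$ in (8) and use (6) to obtain

$$Y_u^2\le2\eta\tau\sum_B\|z_B\|+C_0\eta w_j\sqrt T\,Y_u.$$

Hence $Y_u\le(2\eta\tau\sum_B\|z_B\|)^{1/2}+C_0\eta w_j\sqrt T$. As $u$ and $B$ vary, each $g_t$ occurs in exactly one $z_B$. Thus $\operatorname{avg}_u\sum_B\|z_B\|\le2G/\tau$, and Jensen's inequality gives

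$$\operatorname{avg}_uY_u\le2\sqrt{\eta G}+C_0\eta w_j\sqrt T.$$

By (7) and the arithmetic–geometric mean inequality,

$$C_0V(g)\le2C_0\sqrt{\eta TG}\sum_jw_j+C_0^2\eta T\sum_jw_j^2\le\frac G{10}+11C_0^2\eta T\Big(\sum_jw_j\Big)^2.$$

By (10), the last term is $O(\eta T(p^2+Q\log^2p))=O(\eta Q\Gamma)$. ∎

**Lemma 3.** *Let $\xi$ be symmetric with $\Pr(|\xi|\le\sigma)\ge1/2$. Let $\rho>0$ and $\gamma=\rho+\sigma$. For all real $c$ and $e$,*

$$c\,\mathbb E[c+e+\xi]_\gamma\ge\frac\rho4|c|-\frac38\rho^2-\frac58e^2 .$$

*Proof.* The function $\psi(x)=\mathbb E[x+\xi]_\gamma$ is odd, nondecreasing and $1$-Lipschitz. The difference $[\rho+\xi]_\gamma-[\xi]_\gamma$ is nonnegative, and it equals $\rho$ when $|\xi|\le\sigma$. Thus $\psi(\rho)\ge\rho/2$. It follows that $x\psi(x)\ge\frac\rho2(|x|-\rho)$ and $\psi(x)^2\le x\psi(x)$ for all $x$.

With $x=c+e$, we obtain

$$c\psi(x)=x\psi(x)-e\psi(x)\ge\tfrac12x\psi(x)-\tfrac12e^2\ge\tfrac\rho4(|c|-|e|-\rho)-\tfrac12e^2.$$

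Now use $\rho|e|\le(\rho^2+e^2)/2$. ∎

**Theorem 4.** *Assume* **A1**–**A3**. *Given $\varepsilon>0$, put $\rho=\varepsilon/60$ and $\omega=1+\sigma/\rho$. Run Algorithm 1 with*

$$\delta\le\frac{\rho}{\sqrt{pLT}},\qquad\gamma=\omega\rho,\qquad a=\frac1{C_2\omega\Gamma+4\omega^2T}.$$

*Then $\mathcal G_N\le\varepsilon$ for every multiple $N$ of $Q$ with $N\ge4\Delta/(a\rho^2)$. The number of simulations required is therefore*

$$O\Big(kp+(\omega\Gamma+\omega^2T)\frac{\Delta}{\varepsilon^2}\Big).$$

*Proof.* Write $q_n=c_n+e_n+\xi_n$, where $c_n=d_n^\top\nabla J(\theta_n)$. Taylor's theorem gives $|e_n|\le\frac\delta2d_n^\top Hd_n$. By **P3**,

$$\sum_{n<N}d_n^\top Hd_n\le2TN,\qquad\sum_{n<N}e_n^2\le\frac{\delta^2}4(2pL)(2TN)\le\rho^2N.$$

Assumption **A1** also gives

$$J(\theta_{n+1})\le J(\theta_n)-ac_n[q_n]_\gamma+\tfrac12a^2\gamma^2d_n^\top Hd_n.$$

The steps are bounded, so all expectations are finite. Apply Lemma 3 conditionally on the past, sum over $n$, and use **A2**. This yields

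$$\Delta\ge\frac{a\rho}4\sum_{n<N}\mathbb E|c_n|-a\rho^2N-a^2\gamma^2TN.$$

Lemma 2 applies on every sample path to each half-cycle, with $\eta=a\gamma$. The sign change in the perturbations is absorbed into $s_t$. Consequently,

$$\frac{\mathcal G_N}{10}\le\frac{4\Delta}{a\rho N}+4\rho+a\rho\,(4\omega^2T+C_2\omega\Gamma)\le6\rho.\qquad∎$$

*Remark 3.* By Lemma 1, Theorem 4 also holds for the sign vectors $r_t$. For these, the RDKW and SPSA estimates coincide. For fresh random sign vectors, the same proof, with $\mathbb E|r^\top x|\ge\|x\|/\sqrt3$ in place of Lemma 2, gives the benchmark cost $O(\omega^2T)$.

*Remark 4.* Suppose that $J$ is $\mu$-strongly convex and there is no noise. With $\varepsilon^2=\mu\Delta$, some iterate has optimality gap at most $\Delta/2$. Evaluate $J$ at each iterate, restart from the best one, and halve $\Delta$. For $k=p$, each halving takes $O(p^2+(T/\mu)\log^2p)$ simulations.

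### C. Lower bounds

We now allow arbitrary predetermined perturbations, which need not satisfy **P1**–**P3**. Let $P\ge p$ be a period of the sequence, with $P=\infty$ if it is aperiodic. A shorter period can be replaced by a multiple. In this subsection, put

$$k=\min\{P/p,\ p\},\qquad\lambda=\min\{L,\ T/k\}.$$

Note that $\lambda\ge T/p$. Measurements are noise-free, and we assume

$$T\Delta/\varepsilon^2\ge3600\,p. \tag{11}$$

The first bound uses only the fact that step $n$ is parallel to $d_n$. It holds even for steps chosen with full knowledge of $J$.

**Theorem 5.** *For every sequence of period $P\in[p,p^2]$, there is a strongly convex quadratic satisfying* **A1** *and* **A2** *with the following property. For all real steps $s_n$ in (1),*

$$\frac1N\sum_{n<N}\|\nabla J(\theta_n)\|\le\varepsilon\quad\text{implies}\quad N\ge2^{-16}\,p\lambda\,\frac\Delta{\varepsilon^2}.$$

*Proof.* We construct a slowly varying vector $u_n$ that is orthogonal to $d_n$ and has a constant component in one fixed direction.

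Let $p'=\lfloor p/32\rfloor\ge p/64$. Cut the cycle into $m=\lfloor P/p'\rfloor\le64k$ arcs of lengths between $p'$ and $2p'$, indexed cyclically. Let $\Pi_i$ be the orthogonal projection onto the span of the perturbations in arcs $i-1$ and $i$. Its rank is at most $p/8$.

For a standard Gaussian vector $\zeta$,

$$\Pr\big(\|\Pi_i\zeta\|\ge\|(I-\Pi_i)\zeta\|\big)\le\mathbb E\,e^{(\|\Pi_i\zeta\|^2-\|(I-\Pi_i)\zeta\|^2)/4}\le\big(2(2/3)^7\big)^{p/16}\le e^{-p/8}.$$

Since $64pe^{-p/8}<1$, there is a unit vector $v$ with $\|(I-\Pi_i)v\|^2\ge1/2$ for all $i$. Write

$$\frac{(I-\Pi_i)v}{\|(I-\Pi_i)v\|^2}=v+h_i.$$

Then $h_i\perp v$ and $\|h_i\|\le1$. Let $\Pi$ be the orthogonal projection onto the span of the $h_i$. Its rank is at most $64k$.

Set $u_n=v+h_i$ at the first index of arc $i$. Interpolate linearly between these indices and extend periodically. Both $v+h_i$ and $v+h_{i+1}$ are orthogonal to the perturbations in arc $i$. Therefore

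$$u_n^\top d_n=0,\qquad u_n^\top v=1,\qquad\|u_n\|\le2.$$

Moreover, $u_n-u_{n-1}$ lies in the range of $\Pi$ and has norm at most $128/p$.

Define

$$\mu=\frac{8\varepsilon^2}\Delta,\qquad H=\frac\lambda{128}\Pi+\mu(I-\Pi),\qquad\theta^*=-\frac{\Delta}{2\varepsilon}v,$$

and let $J(\theta)=\frac12(\theta-\theta^*)^\top H(\theta-\theta^*)$. By (11), $\mu\le T/(450p)\le\lambda/128$. Thus $\mu I\preceq H\preceq LI$ and $\operatorname{tr}H\le T$. Also $J(0)=\Delta$.

Put $x_n=\theta_n-\theta^*$ and $g_n=Hx_n$. Since $u_{t-1}^\top(x_t-x_{t-1})=0$,

$$|u_n^\top x_n-u_0^\top x_0|=\Big|\sum_{t=1}^n(u_t-u_{t-1})^\top\Pi x_t\Big|\le\frac{128}p\cdot\frac{128}\lambda\sum_{t=1}^n\|g_t\|. \tag{12}$$

Suppose that the average gradient norm is at most $\varepsilon$. Choose $n<N$ with $\|g_n\|\le\varepsilon$. Then $|u_n^\top x_n|\le2\varepsilon/\mu=\Delta/(4\varepsilon)$, whereas $u_0^\top x_0=\Delta/(2\varepsilon)$. Inequality (12) gives $\Delta/(4\varepsilon)\le2^{14}N\varepsilon/(p\lambda)$, as claimed. ∎

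Call a scheme (1) *admissible* if it meets two conditions:

- The sequences $d_n$ and $\delta_n>0$ are predetermined, with $\delta_n\|d_n\|\le\varepsilon/L$.
- The step is $s_n=\varphi_n(q_0,\dots,q_n)$, where $\varphi_n$ is continuous and $q_n\varphi_n(q_0,\dots,q_n)\ge0$ for all arguments.

The second condition covers classical RDKW with arbitrary positive step-sizes, as well as step-sizes that adapt continuously to past quotients. Algorithm 1, tuned as in Theorem 4, is admissible.

The next proof hides the gradient behind smooth gates, an idea used in [16] and [10]. Here a single coordinate serves as a clock, and a fixed-point argument synchronizes the gates with the perturbations. This lets us reuse the hidden directions indefinitely.

**Theorem 6.** *For every admissible scheme, periodic or not, and every positive integer*

$$N\le\frac{p\sqrt{L\lambda}}{7200}\cdot\frac\Delta{\varepsilon^2},$$

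*there is a function satisfying* **A1** *and* **A2** *such that $\|\nabla J(\theta_n)\|\ge2\varepsilon$ for all $n\le N$.*

*Proof.* **Windows.** Fix a unit vector $v$. Cut time into windows of $p-2$ steps. In the periodic case, cut each cycle in the same way, allowing a shorter window at its end. The first $N$ steps are covered by $m\le3N/p+1$ windows.

For window $i$, choose a unit vector $h_i$ orthogonal to $v$ and to all perturbations in that window. Repeat the same choices in every cycle. The orthogonal projection $\Pi$ onto the span of the $h_i$ has rank at most $\min\{\lceil P/(p-2)\rceil,p\}\le3k$.

**Gates.** Let $S(x)=6x^5-15x^4+10x^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. This function is $C^2$ and takes values in $[0,1]$, with $|S'|\le2$ and $|S''|\le6$. Put

$$\ell=\frac{100\varepsilon}{\sqrt{L\lambda}},\qquad R=\frac{100\varepsilon}\lambda\ge\ell.$$

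For $\alpha\le\beta$, define

$$\chi_{\alpha,\beta}(x)=S\Big(\frac{x-\alpha}\ell-1\Big)S\Big(\frac{\beta-x}\ell-1\Big),\qquad\kappa_{\alpha,\beta}(x)=S\Big(\frac{x-\alpha}\ell-2\Big)S\Big(\frac{\beta-x}\ell-2\Big).$$

Both functions vanish outside $(\alpha+\ell,\beta-\ell)$. Omitting subscripts, we have

$$\kappa>0\Rightarrow\chi=1,\qquad\int_\alpha^\beta(1-\kappa)\le6\ell,\qquad|\chi'|,|\kappa'|\le\frac4\ell,\qquad|\chi''|\le\frac{20}{\ell^2}. \tag{13}$$

**The trajectory.** We construct the iterates and numbers $0=x_0\le x_1\le\dots\le x_m$, one window at a time. Suppose that window $i$ starts at $\theta$, with $v^\top\theta=x_{i-1}$. Put $z_i=h_i^\top\theta$.

For a trial value $\beta\ge x_{i-1}$, keep all earlier quotients fixed and run this window on

$$J_{i,\beta}(\theta)=-2\varepsilon\int_0^{v^\top\theta}\big(1-\kappa_{x_{i-1},\beta}(t)\big)\,dt.$$

This function is nonincreasing in $v^\top\theta$, so $q_n\,v^\top d_n\le0$. Continuity and the sign condition force $s_n=0$ when $q_n=0$. Hence $-s_nv^\top d_n\ge0$, and $v^\top\theta_n$ is nondecreasing during the window.

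Let $X(\beta)$ be its value at the end of the window. The function $X$ is continuous. It is bounded, because $|q_n|\le2\varepsilon\|d_n\|$ and each $\varphi_n$ is continuous. Also $X(x_{i-1})\ge x_{i-1}$. By the intermediate value theorem, there is $x_i\ge x_{i-1}$ with $X(x_i)=x_i$.

We keep the run with $\beta=x_i$. Throughout it,

$$v^\top\theta_n\in[x_{i-1},x_i],\qquad h_i^\top\theta_n=z_i. \tag{14}$$

**The objective.** Write $\chi_i$ and $\kappa_i$ for the gates with endpoints $x_{i-1},x_i$. Define

$$f(x)=\int_0^x\Big[S\Big(\frac{x_m-t}\ell+2\Big)-\sum_{i=1}^m\kappa_i(t)\Big]dt,$$

$$J(\theta)=-2\varepsilon f(v^\top\theta)+2\varepsilon R\sum_{i=1}^m\chi_i(v^\top\theta)\sin\frac{h_i^\top\theta-z_i}R .$$

Consider the points $\theta_n\pm\delta_nd_n$ in window $i$. Their $h_i$-coordinate is $z_i$, so the $i$th sine vanishes there. Since $\delta_n\|d_n\|\le\ell$, their $v$-coordinate lies in $[x_{i-1}-\ell,x_i+\ell]$. On this interval all other gates vanish and $f'=1-\kappa_i$. Thus $J$ and $J_{i,x_i}$ give the same difference quotients. By induction, the constructed trajectory is the run of the scheme on $J$.

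By (14), at each iterate of window $i$,

$$\nabla J(\theta_n)=-2\varepsilon\big(1-\kappa_i(v^\top\theta_n)\big)v+2\varepsilon\chi_i(v^\top\theta_n)h_i.$$

At every point, either $\kappa_i=0$ or $\chi_i=1$. Since $v\perp h_i$, the gradient norm is at least $2\varepsilon$.

**The assumptions.** Gates with different indices have disjoint supports, and $|f''|\le4/\ell$. Fix $\theta$, and let $i$ be the index of the gate whose support contains $v^\top\theta$, or any index if there is none. For $w\in\mathbb R^p$, put $w_1=v^\top w$ and $w_2=h_i^\top w$. By (13),

$$\begin{aligned}|w^\top\nabla^2J(\theta)w|&\le2\varepsilon\Big[\Big(\frac4\ell+\frac{20R}{\ell^2}\Big)w_1^2+\frac8\ell|w_1w_2|+\frac{w_2^2}R\Big]\\&\le0.48Lw_1^2+0.16\sqrt{L\lambda}\,|w_1w_2|+0.02\lambda w_2^2\\&\le0.56Lw_1^2+0.1\lambda w_2^2.\end{aligned}$$

Take $H=0.56L\,vv^\top+0.1\lambda\Pi$. Its norm is at most $L$, and its trace is at most $0.56L+0.3k\lambda\le T$. This proves **A1**.

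Finally, $J(0)=0$ and $\sup f\le(6m+2)\ell$. Hence

$$J(0)-\inf J\le2\varepsilon(6m+2)\ell+2\varepsilon R\le\frac{3600\,\varepsilon^2N}{p\sqrt{L\lambda}}+\frac{1800\,\varepsilon^2}\lambda\le\Delta,$$

by the bound on $N$ and (11). This proves **A2**. ∎

We can now combine the bounds. In the noise-free setting, let $N^*(P)$ be the least $N$ for which some admissible scheme of cycle length at most $P$ guarantees $\mathcal G_N\le\varepsilon$ under **A1** and **A2**. The value $P=\infty$ allows aperiodic sequences. Define $N^*_{\rm cvx}(P)$ in the same way for convex objectives.

**Theorem 7.** *There is an absolute constant $C$ such that the following statements hold whenever $CpT/L\le P\le\infty$ and $T\Delta/\varepsilon^2\ge36p^2$.*

*(i) If $P\le p^2$, then*

$$\frac{p^2T}P\cdot\frac\Delta{\varepsilon^2}\ \lesssim\ N^*_{\rm cvx}(P)\ \lesssim\ \Big(\frac{p^2T}P+T\log^2p\Big)\frac\Delta{\varepsilon^2}.$$

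*The two sides have the same order for $P\le p^2/\log^2p$.*

*(ii) If $T/L\le p/\log^2p$, then*

$$N^*(P)\ \asymp\ \sqrt{pLT}\,\max\Big\{\frac p{\sqrt P},\,1\Big\}\frac\Delta{\varepsilon^2}.$$

*For larger $T/L$, this holds up to a factor $\log p$.*

*All the upper bounds are attained by sequences satisfying* **P1** *and* **P2**.

*Proof.* Take $C=4C_1$. For the upper bounds, use (3) with $k=\min\{\lfloor P/(2b)\rfloor,p\}$. Then $k\asymp\min\{P/p,p\}\ge T/L$, so $pT/k\lesssim p\sqrt{LT/k}$. Apply Theorem 4 with $\omega=1$. Its additive term $kp$ is at most $T\Delta/\varepsilon^2$. The term $T\log p$ in (5) is at most $\sqrt{pLT}$ when $T/L\le p/\log^2p$, and is always at most $\sqrt{pLT}\log p$.

For the lower bounds, a sequence of cycle length at most $P<\infty$ has a period in $[P/2,P]$. For this period, $\lambda\asymp T/\min\{P/p,p\}$. For $P=\infty$, use $\lambda\ge T/p$. Condition (11) holds since $p\ge100$, so Theorems 5 and 6 apply. ∎

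## V. Comparison of Perturbation Sequences

Table I collects the worst-case costs.

**Table I.** Noise-free simulation counts divided by $\Delta/\varepsilon^2$, for small $\varepsilon$. The $\Theta$ entries hold in the ranges given in Theorem 7.

| Method | Convex objectives | General objectives |
|---|---|---|
| FDSA | $O(pL)$ | $O(pL)$ |
| Random perturbations | $O(T)$ | $O(T)$ |
| Hadamard [5] or circulant [1] cycle | $\Omega(pL)$ | $\Omega(pL)$ |
| Best cycle of length at most $P\le p^2$ | $\Theta(p^2T/P)$ | $\Theta(p^{3/2}\sqrt{LT/P})$ |
| Best predetermined sequence | $O(T\log^2p)$ | $\Theta(\sqrt{pLT})$ |

We draw the following conclusions.

- Cycles of length at most $pT/L$ cannot improve on the order of the FDSA guarantee. The Hadamard and circulant cycles have $P\le2p$, hence $\lambda\ge L/2$, which gives the third row.
- Beyond length $pT/L$, the attainable saving grows linearly in $P$ for convex objectives and as $\sqrt P$ in general. When $T\asymp L$, the sequence (3) with $k=p$ improves on the shortest cycles by factors of order at least $p/\log^2p$ and $\sqrt p$, respectively.
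- Convexity decides whether random perturbations can be replaced by a fixed sequence. With convexity, the loss relative to the random guarantee is at most of order $\log^2p$. Without it, the loss is at least of order $\sqrt{pL/T}$.
- Noise narrows the gap. Once $\omega\ge\Gamma/T$, the cost in Theorem 4 has the same order as the random benchmark in Remark 3.

These are worst-case statements in high dimension, and our constants are large. They do not conflict with the gains observed for short cycles at $p=10$ in [1]. Note also that Theorem 5 concerns the average gradient norm, whereas Theorem 6 bounds every iterate. We do not claim that the dependence on noise in Theorem 4 is optimal.

## VI. Conclusions

We have determined how cycle length governs the worst-case rate of two-simulation RDKW with deterministic perturbations. This gives a non-asymptotic answer to the rate comparison proposed in [1]. The shortest cycles forfeit the saving of simultaneous perturbation. Cycles of length about $p^2$ recover almost all of it for convex objectives, and its square root in general.

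Our sequences come from the probabilistic method, and an explicit construction satisfying **P3** with moderate constants would be useful. It also remains to determine the exact logarithmic terms and to find the corresponding rates for one-simulation algorithms.
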